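\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered,noline]{algorithm2e}
\usepackage{hyperref}
\DontPrintSemicolon
\SetKwInput{KwIn}{Require}
\SetKwInput{KwOut}{Ensure}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\argmin}{\operatorname*{arg\,min}}
\newcommand{\Ndet}{N_{\rm det}}
\newcommand{\Nrand}{N_{\rm rand}}
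\newcommand{\Frel}{\mathcal F_{\rm rel}}
\newcommand{\Fnorm}{\mathcal F_{\rm norm}}
\newcommand{\PUMA}{\textnormal{\textsc{Puma}}}
\newcommand{\TIGER}{\textnormal{\textsc{Tiger}}}
\newcommand{\Cell}{\textnormal{\textsc{Cell}}}

\title{\bfseries PUMA: Acceleration under Similarity\\ Can Require Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether distributed convex optimization under function similarity can be
accelerated in a Bregman geometry that the server knows completely. The answer
can depend on whether the server is allowed to randomize. Let $\kappa$ be the
ratio of the similarity and strong-convexity parameters, both measured relative
to the geometry, and let the target error be a fixed small fraction of the range
of the objective. In an explicit geometry on the $d$-dimensional cube, generated
by a ridge-regularized softmax loss, every deterministic method needs
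$\Omega(\min\{\kappa/\log^2\kappa,\,d\})$ communication rounds. This determines,
up to logarithms, the deterministic complexity in the worst geometry: nothing
beats the better of the Bregman gradient method and a cutting-plane method. On
the same problem class, a randomized method, \PUMA{}, needs only
$O(\sqrt\kappa\log^3(\kappa d))$ rounds, which is optimal up to logarithms in
high dimension. If similarity is imposed only on the norms of the Hessians, the
gap becomes exponential: $\Theta(d)$ deterministic rounds against $O(\log^4d)$
randomized rounds. Every query returns the exact gradient of the full objective.
\end{abstract}

\noindent\textbf{Keywords:} distributed optimization; similarity; Bregman
geometry; statistical preconditioning; oracle complexity; randomized algorithms.

\section{Introduction}

A server and a group of agents want to solve
\[
 \min_{x\in\X}F(x),\qquad F(x):=\sum_i w_if_i(x),
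\]
where $\X\subset\R^d$ is convex, agent $i$ holds the convex loss $f_i$, and the
positive weights $w_i$ sum to one. The server holds $f_1$ and computes with it
at no charge. Learning the value and gradient of $F$ at a point costs one round
of communication. If $F$ is $\mu$-strongly convex and the Hessians of $F$ and
$f_1$ differ by at most $\delta$ in spectral norm, then about
$\sqrt{\delta/\mu}$ rounds suffice \cite{kovalev}.

Statistical preconditioning \cite{spag} and the \TIGER{} method of Dvinskikh,
Novitskii, Obzherin and Gasnikov \cite{tiger} replace the Euclidean metric by the
geometry of a convex function $\omega$. The direct analogues of the Euclidean
hypotheses are
\begin{equation}\label{eq:intro}
 \nabla^2F\succeq\mu\nabla^2\omega,\qquad
 -\delta\nabla^2\omega\preceq\nabla^2F-\nabla^2f_1\preceq\delta\nabla^2\omega .
\end{equation}
Under~\eqref{eq:intro}, the Bregman gradient method needs about
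$\kappa:=\delta/\mu$ rounds. The square-root guarantees of \cite{spag,tiger}
involve further constants, which can be large when $\omega$ is far from
quadratic. One would like to know whether $\sqrt\kappa$ is attainable
from~\eqref{eq:intro} alone, by a server that may use $\omega$ and $f_1$ in any
way it likes.

We exhibit a geometry in which, at fixed relative accuracy, the answer is no for
every deterministic method and yes for a randomized one. The method is called
\PUMA{}, for \textbf{P}ivots \textbf{U}pdated by \textbf{M}ultiplier sampling,
with \textbf{A}ccelerated inner solves. Its gradients are exact. Randomness is
used only to choose the part of the domain in which to work next.

\paragraph{Contributions.}
In this list the target error is $1/20$ of the range of $F$ on $\X$, and a tilde
hides logarithmic factors.
\begin{itemize}
\item \textbf{The deterministic complexity in the worst geometry.}
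It equals $\widetilde\Theta(\min\{\kappa,d\})$ for all large $\kappa$ and $d$
(Corollary~\ref{cor:worst}). The hard geometry is a softmax regression loss,
fixed before the method and the objective are chosen.

\item \textbf{Acceleration that requires randomization.}
In that geometry, \PUMA{} solves every problem satisfying~\eqref{eq:intro} in
$\widetilde O(\sqrt\kappa)$ rounds (Theorem~\ref{thm:puma}). In high dimension,
the deterministic and randomized complexities of one and the same class are
$\widetilde\Theta(\kappa)$ and $\widetilde\Theta(\sqrt\kappa)$
(Corollary~\ref{cor:quad}).

\item \textbf{An exponential separation.}
Suppose that the second condition in~\eqref{eq:intro} is weakened to a pointwise
comparison of matrix norms. Then, already for $\kappa=O(\log^2d)$, deterministic
methods need $\Theta(d)$ rounds, as many as for an arbitrary convex function.
\PUMA{} needs $O(\log^4d)$ (Corollary~\ref{cor:exp}).
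\end{itemize}
The bounds for \PUMA{} are polynomial in the inverse relative accuracy, and they
concern the softmax geometry only. We claim neither an accelerated linear rate
nor randomized acceleration in every geometry.

\subsection{Related work}

\paragraph{Similarity and preconditioning.}
Hessian similarity was used to save communication in DANE \cite{dane}. Lower
bounds appear in \cite{arjevani}, and the square-root rate in Euclidean geometry
is attained in \cite{kovalev}. The worst-case bound for SPAG \cite{spag} contains
the Euclidean condition number of $\omega$. The bound for \TIGER{} \cite{tiger}
contains a cocoercivity constant of a stabilized model error. Both methods are
deterministic, so our lower bound shows that such extra quantities cannot be
removed from their guarantees. We use the fixed-metric case of \TIGER{} as a
subroutine.

\paragraph{Lower bounds under relative smoothness.}
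The possibility of acceleration was raised together with the notion of relative
smoothness \cite{bbt,lfn}, and it holds under a triangle scaling condition
\cite{hrx}. Dragomir, Taylor, d'Aspremont and Bolte \cite{dragomir} prove that
the rate $1/T$ is optimal for methods that access $\omega$ through oracles and
obey a span restriction. Their $\omega$ is built from the objective, so the
argument does not cover a server that knows $\omega$. The closest result to our
lower bound is that of Aguirre and Ostrovskii \cite{ao}. For the entropy on the
simplex, they prove an $\Omega(1/T)$ bound for all deterministic methods when
$d\ge8(T+1)^2+T$. This leaves room for acceleration when
$\sqrt d\ll T\ll d$. Our construction works with $d=8(T+1)$, at the price of a
factor $\log^2T$. Cutting-plane methods show that this dimension cannot be
reduced by more than a logarithmic factor.

\paragraph{Randomization in convex optimization.}
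For Lipschitz convex functions on a high-dimensional Euclidean ball,
randomization does not improve the oracle complexity \cite{ny,ws17}. It does help
for finite sums, where a query reveals a single summand \cite{ws16}. Krieg
\cite{krieg} compares the two kinds of methods for global optimization over
convex symmetric classes, counting scalar measurements. In our separations a
query reveals the whole gradient of a smooth, strongly convex objective.

\paragraph{Origin of the techniques.}
Our hard functions are smoothed maxima of shifted coordinates, as in
\cite{ny,gn}. From \cite{ao} we take the idea of smoothing each coordinate on a
scale proportional to its size and letting the adversary select the smallest one.
The new step is to apply this to the gaps between the coordinates and their
maximum. One such gap is always zero, so no spare dimensions are needed. The
smoothing has the form of an optimized certainty equivalent \cite{bt}. The
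randomized lower bound follows the standard argument \cite{ws17,dg}. On the
algorithmic side, the local stability of logistic and softmax Hessians is well
known \cite{bach,cmtv}, and sampling an index from softmax weights goes back at
least to \cite{gk}.

\paragraph{Organization.}
Section~\ref{sec:prelim} defines the problem classes and the geometry.
Section~\ref{sec:method} describes \PUMA{}, Section~\ref{sec:lower} states the
lower bounds, and Section~\ref{sec:consequences} combines them. The main text
explains the arguments, and the appendices give complete proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Similarity}

Throughout, $\X=[0,1]^d$. The functions $F$, $f_1$ and $\omega$ are twice
continuously differentiable near $\X$ and convex on $\X$, with
$\nabla^2\omega\succ0$. The correction $p:=F-f_1$ need not be convex. We write
$x^\star$ for the minimizer of $F$ on $\X$, and
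\[
 F^\star:=F(x^\star),\qquad V:=\max_\X F-F^\star,\qquad
 D_f(y,x):=f(y)-f(x)-\ip{\nabla f(x)}{y-x}.
\]
For a symmetric matrix $A$, put $\norm A:=\max\{|h^\top Ah|:\norm h_\infty\le1\}$.
Fix $\delta\ge\mu>0$ and set $\kappa=\delta/\mu$.

\begin{assumption}[Relative strong convexity]\label{ass:sc}
$\nabla^2F(x)\succeq\mu\nabla^2\omega(x)$ for all $x\in\X$.
\end{assumption}

\begin{assumption}[Relative similarity]\label{ass:rel}
$-\delta\nabla^2\omega(x)\preceq\nabla^2p(x)\preceq\delta\nabla^2\omega(x)$ for
all $x\in\X$.
\end{assumption}

\begin{assumption}[Normwise similarity]\label{ass:norm}
$\norm{\nabla^2p(x)}\le\delta\norm{\nabla^2\omega(x)}$ for all $x\in\X$.
\end{assumption}

Let $\Frel(\omega,\kappa)$ be the class of problems satisfying
Assumptions~\ref{ass:sc} and~\ref{ass:rel} with $\delta/\mu=\kappa$. Let
$\Fnorm(\omega,\kappa)$ be the larger class defined by
Assumptions~\ref{ass:sc} and~\ref{ass:norm}. For quadratic $\omega$, normwise
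similarity is an ordinary uniform bound on the Hessian difference. In general it
allows a larger difference at points where the geometry is more curved.

\subsection{Communication model}

A method knows $\omega$, $f_1$, $\mu$ and $\delta$, and its local computation is
unrestricted. A query at $x\in\X$ returns $F(x)$ and $\nabla F(x)$, and therefore
$\nabla p(x)$. Following Nemirovski and Yudin \cite{ny}, we say that the output
$\hat x\in\X$ has \emph{relative accuracy} $\varepsilon$ if
\begin{equation}\label{eq:accuracy}
 \E F(\hat x)-F^\star\le\varepsilon V .
\end{equation}
The expectation is over the random choices of the method, if any. The number $V$
is not given to the method. For a class $\mathcal F$, let
$\Ndet(\mathcal F)$ be the least $N$ such that some deterministic method achieves
relative accuracy $1/20$ on all of $\mathcal F$ with at most $N$ queries. Define
$\Nrand(\mathcal F)$ in the same way for randomized methods.

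\subsection{The softmax geometry}

Let $8\le n\le d$, $[n]=\{1,\dots,n\}$ and $x_{\max}:=\max_{i\in[n]}x_i$. For a
temperature $\eta>0$, define
\[
 S_\eta(x):=\eta\log\sum_{i=1}^ne^{x_i/\eta},\qquad
 \pi^\eta(x):=\nabla S_\eta(x).
\]
Thus $\pi^\eta(x)$ is a probability vector supported on $[n]$, with entries
proportional to $e^{x_i/\eta}$. With
$\Var_\pi(h):=\min_c\sum_i\pi_i(h_i-c)^2$, we have the standard relations
\begin{gather}
 x_{\max}\le S_\eta(x)\le\ip{\pi^\eta(x)}{x}+\eta\log n\le x_{\max}+\eta\log n,
 \label{eq:lse}\\
 h^\top\nabla^2S_\eta(x)h=\eta^{-1}\Var_{\pi^\eta(x)}(h),\qquad
 D_{S_\eta}(y,x)=\eta\KL\bigl(\pi^\eta(x)\,\Vert\,\pi^\eta(y)\bigr).
 \label{eq:lse2}
\end{gather}
Put $L:=1+\lceil2\log_2n\rceil$ and $\mathcal E:=\{1,\frac12,\dots,2^{1-L}\}$.
The lowest temperature $\eta_*:=2^{1-L}$ satisfies
$1/(2n^2)<\eta_*\le1/n^2$. Our distance-generating function is
\begin{equation}\label{eq:omega}
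 \omega_{n,d}(x):=\frac1L\sum_{\eta\in\mathcal E}S_\eta(x)+\frac1{2d}\norm x_2^2 .
\end{equation}
For $n=d$ it is, up to a linear term, a weighted ridge-regularized multinomial
logistic loss on $L$ samples with the scalar features $1,2,\dots,2^{L-1}$. On
$\X$ it is smallest at $0$ and largest at $\one$, so its range is $3/2$. Unless
stated otherwise, $\omega=\omega_{n,d}$.

\section{The \PUMA{} method}\label{sec:method}

Given $\varepsilon\in(0,1]$, set
\[
 r:=\frac{\varepsilon}{120},\qquad
 \rho:=\frac r{\log n},\qquad
 \sigma:=\frac r{\log(4d^4)},\qquad
 \theta:=\frac{\rho r^2}2,\qquad
 K:=\Bigl\lceil\frac{24}\varepsilon\Bigr\rceil .
\]

\subsection{Cells and the penalized subproblem}

The Hessian of $\omega$ changes quickly only where the largest coordinates are
nearly tied. We avoid these points by choosing a \emph{pivot} $j\in[n]$ and
working in the convex \emph{cell}
\[
 C_j:=\{x\in\X:\ x_i\le x_j-r\ \text{ for all }i\in[n]\setminus\{j\}\}.
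\]

\begin{lemma}[Geometry of a cell]\label{lem:cell}
If $x,v\in C_j$ and $\norm{x-v}_\infty\le\sigma/4$, then
\[
 \tfrac12\nabla^2\omega(v)\preceq\nabla^2\omega(x)\preceq2\nabla^2\omega(v),
 \qquad \norm{\nabla^2\omega(x)}\le2/\sigma .
\]
\end{lemma}

To obtain explicit multipliers for the constraints of the cell, we use a smooth
penalty. With $e_j$ the $j$th basis vector and $\Lambda>0$, let
\begin{equation}\label{eq:penalty}
 P_j(x):=S_\rho(x-re_j)-x_j+r
 =\rho\log\Bigl(1+\sum_{i\in[n]\setminus\{j\}}e^{(x_i-x_j+r)/\rho}\Bigr),
 \qquad H_{j,\Lambda}:=F+\Lambda P_j .
\end{equation}
The penalty is convex and nonnegative, and it is at most $r$ on $C_j$.

\begin{lemma}[Location of the penalized minimizer]\label{lem:inside}
If $\Lambda\ge6V$, then the minimizer of $H_{j,\Lambda}$ over $\X$ belongs to
$C_j$.
\end{lemma}

The penalized problem can therefore be solved without leaving the cell.

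\begin{proposition}[Cost of one cell]\label{prop:cell}
For each of the two classes there is a deterministic routine $\Cell(j,\Lambda)$
that returns a point $y\in C_j$. Whenever $\Lambda\ge6V$, this point satisfies
\begin{equation}\label{eq:cellacc}
 H_{j,\Lambda}(y)-\min_\X H_{j,\Lambda}\le\theta\Lambda .
\end{equation}
For every $\Lambda$, the routine makes $O(\sqrt\kappa\,\sigma^{-1}\log(1/\theta))$
queries on $\Frel(\omega,\kappa)$, and
$\lceil8\delta/(\sigma\theta\Lambda)\rceil$ queries on $\Fnorm(\omega,\kappa)$.
\end{proposition}

\noindent\emph{Proof idea.}
Under relative similarity, we freeze the metric on a box of radius $\sigma/4$,
run \TIGER{} there, and move the box. Under normwise similarity, $p$ is smooth on
the cell in the $\ell_\infty$ norm, and proximal gradient steps suffice. Both
routines are specified in Appendix~\ref{app:cell}.

\subsection{Algorithm}

It remains to find a cell that contains a nearly optimal point. Trying all cells
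would cost a factor $n$. \PUMA{} instead samples the next pivot from the
multipliers of the current subproblem. The outer loop searches for a weight
$\Lambda$ of order $V$, and the first line handles problems with very large $V$.

\begin{algorithm}[ht]
\caption{\PUMA{}}\label{alg:puma}
\KwIn{server loss $f_1$; parameters $\mu$, $\delta$; relative accuracy $\varepsilon$.}
Query $\nabla p(0)$, find $y^0\in\argmin_{x\in\X}\{f_1(x)+\ip{\nabla p(0)}x\}$,
and set $\mathcal Y\leftarrow\{y^0\}$\;
\For{$\Lambda=\mu,2\mu,4\mu,\dots$ with $\Lambda\le36\delta n^2/\varepsilon$}{
 $j_0\leftarrow1$\;
 \For{$k=0,\dots,K-1$}{
  $y_k\leftarrow\Cell(j_k,\Lambda)$, and add $y_k$ to $\mathcal Y$\;
  Draw $j_{k+1}\in[n]$ from the distribution $\pi^\rho(y_k-re_{j_k})$\;
 }
}
Query $F$ at every point of $\mathcal Y$\;
\KwOut{a point $\hat x\in\mathcal Y$ with the smallest value of $F$.}
\end{algorithm}

\subsection{Convergence guarantee}

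Progress is measured by $x^\star_j$, the coordinate of the unknown solution at
the current pivot. Unless the current cell is already good, the next pivot has a
larger coordinate on average.

\begin{lemma}[Drift of the pivot]\label{lem:drift}
Let $\Lambda\ge6V$, let $y\in\X$ satisfy~\eqref{eq:cellacc}, and draw $j'$ from
$\pi^\rho(y-re_j)$. Then
\[
 F(y)-F^\star\le\Lambda\bigl(\E x^\star_{j'}-x^\star_j+5r\bigr).
\]
\end{lemma}

\noindent\emph{Proof idea.}
The gradient of $P_j$ at $y$ is the sampling distribution minus $e_j$. Testing
the optimality condition of the penalized problem at $x^\star$ therefore produces
the expected increment of $x^\star_j$. See Appendix~\ref{app:drift}.

\subsection{Communication complexity}

Since $x^\star_j\in[0,1]$, the increments sum to at most one. Hence
$O(1/\varepsilon)$ pivots are enough, whatever the number of cells.

\begin{theorem}[Communication complexity of \PUMA{}]\label{thm:puma}
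Let $8\le n\le d$, $\kappa\ge1$ and $\varepsilon\in(0,1]$.
Algorithm~\ref{alg:puma} achieves relative accuracy $\varepsilon$, and in every
run its number of queries is
\[
 O\bigl(\sqrt\kappa\,\varepsilon^{-2}\log^3(\kappa d/\varepsilon)\bigr)
 \ \text{ on }\Frel(\omega_{n,d},\kappa),\qquad
 O\bigl(\kappa\,\varepsilon^{-5}\log^2d\bigr)
 \ \text{ on }\Fnorm(\omega_{n,d},\kappa).
\]
The implied constants are absolute.
\end{theorem}

The proof is in Appendix~\ref{app:puma}.

\section{Lower bounds}\label{sec:lower}

All hard instances have $\mu=1/12$, $f_1=\mu\omega$ and $F=f_1+p$ with $p$ convex.
Assumption~\ref{ass:sc} then holds automatically, and the geometry is that of the
server's own loss. Two agents with equal weights and $f_2=f_1+2p$ realize such an
instance.

\subsection{Deterministic methods}

Put $\nu:=1+\lceil\log n\rceil$, so that $\nu L=O(\log^2n)$.

\begin{theorem}[Deterministic lower bound]\label{thm:det}
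Let $8\le n\le d$. Then
\begin{align*}
 \Ndet\bigl(\Frel(\omega_{n,d},\kappa)\bigr)&\ge\lfloor n/8\rfloor
 &&\text{if }\kappa\ge1320\,\nu Ln,\\
 \Ndet\bigl(\Fnorm(\omega_{n,d},\kappa)\bigr)&\ge\lfloor n/8\rfloor
 &&\text{if }\kappa\ge5280\,\nu L .
\end{align*}
\end{theorem}

The theorem rests on the following family of functions.

\begin{lemma}[Hard functions]\label{lem:hard}
For every list $I=(i_1,\dots,i_T)$ of indices in $[n]$, with $1\le T\le n$ and
repetitions allowed, there is a convex $C^2$ function $g_I:\R^d\to\R$. These
functions have the following properties at every $x\in\X$.
\begin{enumerate}
\item[\rm(a)] $\max_t(x_{i_t}-t/n)\le g_I(x)\le\frac12(x_{\max}+\max_tx_{i_t})$.
\item[\rm(b)] If $x_{i_l}=x_{\max}$, then $g_I=g_{(i_1,\dots,i_l)}$ in a
neighborhood of $x$.
\item[\rm(c)] $\nabla^2g_I(x)\preceq110\,\nu Ln\,\nabla^2\omega(x)$ and
$\norm{\nabla^2g_I(x)}\le440\,\nu L\,\norm{\nabla^2\omega(x)}$.
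\end{enumerate}
\end{lemma}

\noindent\emph{Proof idea.}
We smooth $\max_t(x_{i_t}-t/n)$, giving the $t$th term a smoothing width of about
$(x_{\max}-x_{i_t})/2$. Smoothing then never lifts a coordinate noticeably above
$x_{\max}$, which gives (b). A term at distance $u$ below the maximum contributes
curvature of order $1/u$. The softmax at temperature about $u$ pays for this
curvature, which gives (c).

For the theorem, take $p=g_I-\frac1n\sum_{i\le n}x_i$, and let the adversary
append a largest coordinate of each query to $I$. Then $p\ge-1/8$ at every query,
while $p\le-3/8$ at the indicator vector of the unlisted coordinates. A pivot
outside $I$ would expose the gap. A random index lies outside $I$ with
probability at least $7/8$, but a deterministic method never tries one. The
details are in Appendices~\ref{app:softmax}--\ref{app:resist}.

The same proof applies to $p$ alone, without the term $\mu\omega$. In dimension
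$d=n=8(T+1)$ it shows that $T$ deterministic queries leave an error
$\Omega(1/(T\log^2T))$ on convex functions that are $1$-smooth relative to
$\omega$. This is the form in which the results of \cite{dragomir,ao} are stated.

\subsection{Randomized methods}

The quadratic term of $\omega$ supports the classical smooth lower bound. We
prove it in Appendix~\ref{app:rand} in the normalization~\eqref{eq:accuracy}.

\begin{proposition}[Randomized lower bound]\label{prop:rand}
Let $T\ge1$ be an integer with $\kappa\ge768T^2$ and
$\lfloor d/T\rfloor\ge128T^2\log(8T^2)$. Then
$\Nrand(\Frel(\omega_{n,d},\kappa))\ge T$.
\end{proposition}

\section{Consequences}\label{sec:consequences}

The three corollaries below are proved in Appendix~\ref{app:cor}.

\subsection{The worst geometry for deterministic methods}

\begin{corollary}\label{cor:worst}
There are absolute constants $c_0,C_0>0$ such that, for all $\kappa,d\ge C_0$,
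\[
 c_0\min\Bigl\{\frac\kappa{\log^2\kappa},\,d\Bigr\}
 \le\sup_\omega\Ndet\bigl(\Frel(\omega,\kappa)\bigr)
 \le C_0\min\{\kappa\log\kappa,\,d\}.
\]
The supremum is over all $C^2$ functions with positive definite Hessian on
$[0,1]^d$. The lower bound holds for $\omega_{n,d}$ with a suitable $n$.
\end{corollary}

\subsection{Separations between deterministic and randomized methods}

\begin{corollary}[Quadratic separation]\label{cor:quad}
For every sufficiently large $\kappa$ there are $n\le d=\lceil\kappa^2\rceil$ such
that the class $\mathcal F=\Frel(\omega_{n,d},\kappa)$ satisfies
\[
 \Omega(\kappa/\log^2\kappa)\le\Ndet(\mathcal F)\le O(\kappa\log\kappa),\qquad
 \Omega(\sqrt\kappa)\le\Nrand(\mathcal F)\le O(\sqrt\kappa\log^3\kappa).
\]
\end{corollary}

\begin{corollary}[Exponential separation]\label{cor:exp}
Let $n=d\ge8$ and $\kappa=5280\,\nu L=O(\log^2d)$. The class
$\mathcal F=\Fnorm(\omega_{d,d},\kappa)$ satisfies
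\[
 \Ndet(\mathcal F)=\Theta(d),\qquad \Nrand(\mathcal F)=O(\log^4d).
\]
\end{corollary}

Table~\ref{tab} collects the bounds.

\begin{table}[ht]
\caption{Communication rounds at relative accuracy $1/20$. For relative
similarity, the softmax geometry has $n$ of order
$\min\{\kappa/\log^2\kappa,d\}$. For normwise similarity, $n$ and $\kappa$ are as
in Corollary~\ref{cor:exp}.}\label{tab}
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Method}&\textbf{Similarity}&\textbf{Geometry}&\textbf{Rounds}\\
\midrule
Bregman gradient \cite{bbt,lfn}&relative&any&$O(\kappa\log\kappa)$\\
Center of gravity \cite{ny,bubeck}&not used&not used&$O(d)$\\
\midrule
Any deterministic method&relative&softmax&$\Omega(\min\{\kappa/\log^2\kappa,d\})$\\
\PUMA{}&relative&softmax&$O(\sqrt\kappa\log^3(\kappa d))$\\
Any randomized method&relative&softmax, $d\ge\kappa^2$&$\Omega(\sqrt\kappa)$\\
\midrule
Any deterministic method&normwise&softmax&$\Omega(d)$\\
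\PUMA{}&normwise&softmax&$O(\log^4d)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Full knowledge of the geometry and unlimited local computation do not let a
deterministic server accelerate under relative similarity in general. In the
softmax geometry, the obstacle is the choice of a region where the metric is
stable, and a few random draws remove it. Two questions remain. One is the
randomized complexity in the worst geometry. The other is whether the polynomial
dependence on $1/\varepsilon$ in Theorem~\ref{thm:puma} can be made logarithmic.

\appendix
\section{Proofs of the upper bounds}

\subsection{Geometry of a cell}

\begin{proof}[Proof of Lemma~\ref{lem:cell}]
Let $x\in C_j$ and let $\eta\in\mathcal E$ with $\eta<\sigma$. For $i\ne j$ we have
$\pi^\eta_i(x)\le e^{-r/\sigma}=1/(4d^4)$. Taking $c=h_j$ in the definition of the
variance, and using $(h_i-h_j)^2\le2\norm h_2^2$ and $1/\eta\le2n^2$, gives
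\[
 h^\top\nabla^2S_\eta(x)h\le2n^2\cdot\frac{2n}{4d^4}\norm h_2^2\le\frac1d\norm h_2^2 .
\]
With $Q(x):=L^{-1}\sum_{\eta\in\mathcal E,\,\eta\ge\sigma}\nabla^2S_\eta(x)$, it
follows that
\begin{equation}\label{eq:Q}
 Q(x)+d^{-1}I_d\preceq\nabla^2\omega(x)\preceq Q(x)+2d^{-1}I_d\qquad(x\in C_j).
\end{equation}
If $\eta\ge\sigma$ and $\norm{x-v}_\infty\le\sigma/4$, then
$\pi^\eta(x)\le e^{1/2}\pi^\eta(v)\le2\pi^\eta(v)$ entrywise. The variances obey
the same inequality, so $Q(x)\preceq2Q(v)$. By~\eqref{eq:Q},
$\nabla^2\omega(x)\preceq2\nabla^2\omega(v)$. Exchanging $x$ and $v$ gives the
lower bound. Finally, $\norm h_\infty\le1$ implies $\Var_\pi(h)\le1$ and
$\norm h_2^2\le d$. Hence $\norm{\nabla^2\omega(x)}\le1/\sigma+2\le2/\sigma$.
\end{proof}

\subsection{The penalized minimizer}

\begin{proof}[Proof of Lemma~\ref{lem:inside}]
Let $\bar x$ be the minimizer and $\bar\pi=\pi^\rho(\bar x-re_j)$. Since
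$\nabla P_j(\bar x)=\bar\pi-e_j$, the optimality condition and the convexity of
$F$ give
\begin{equation}\label{eq:opt}
 F(\bar x)-F(x)\le\ip{\nabla F(\bar x)}{\bar x-x}
 \le\Lambda\ip{\bar\pi-e_j}{x-\bar x}\qquad(x\in\X).
\end{equation}
The choice $x=e_j$ yields
\begin{equation}\label{eq:sixth}
 \sum_{i\in[n]\setminus\{j\}}\bar\pi_i\,(1+\bar x_i-\bar x_j)\le\frac V\Lambda\le\frac16 .
\end{equation}
Every term of this sum is nonnegative.

Suppose that $\bar x\notin C_j$, and let
$J=\{i\in[n]\setminus\{j\}:\bar x_i\ge\bar x_j-2r\}$. For $i\in[n]\setminus\{j\}$
we have $\bar\pi_i/\bar\pi_j=\exp((\bar x_i-\bar x_j+r)/\rho)$. This ratio exceeds
one for some $i\in J$, and it is below $e^{-r/\rho}=1/n$ for $i\notin J$.
Therefore $1\le\bar\pi(J)+2\bar\pi_j<3\bar\pi(J)$. The sum
in~\eqref{eq:sixth} then exceeds $(1-2r)/3\ge1/6$, a contradiction.
\end{proof}

\subsection{The cell routines}\label{app:cell}

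We use the following special case of \cite[Lemma~3.3 and Proposition~5.1]{tiger},
with exact local solves. Let $B$ be compact and convex, let $A\succ0$, and write
$\norm x_A^2=x^\top Ax$. Let $H=p+q$ with $q$ convex. Suppose that
$-\delta'A\preceq\nabla^2p\preceq\delta'A$ and $\nabla^2H\succeq\mu'A$ on $B$, and
put $\tau=\min\{1,\sqrt{\mu'/(3\delta')}\}$. Started at $v\in B$, \TIGER{}
evaluates $\nabla p$ at two points of $B$ per iteration. Its iterates $v_k\in B$
satisfy
\begin{equation}\label{eq:tiger}
 H(v_k)-H(x_B)\le
 \frac{H(v)-H(x_B)+\frac12\mu'(1+\tau)\norm{v-x_B}_A^2}{(1+\tau)^k}
 \le\frac{3\,(H(v)-H(x_B))}{(1+\tau)^k},
\end{equation}
where $x_B$ minimizes $H$ on $B$. The second inequality follows from strong
convexity.

\begin{proof}[Proof of Proposition~\ref{prop:cell}]
Write $H=H_{j,\Lambda}=p+q$, where $q=f_1+\Lambda P_j$ is convex and known to the
server. Both routines start at $e_j\in C_j$, remain in $C_j$, and run for a number
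of steps that does not depend on $V$. To prove~\eqref{eq:cellacc}, assume
$\Lambda\ge6V$. By Lemma~\ref{lem:inside}, the minimizer $\bar x$ of $H$ on $\X$
lies in $C_j$. Put $G(v)=H(v)-H(\bar x)$.

\emph{Relative similarity.}
At the current point $v$, let $A=\nabla^2\omega(v)$ and
$B=\{x\in C_j:\norm{x-v}_\infty\le\sigma/4\}$. By Lemma~\ref{lem:cell},
\eqref{eq:tiger} applies with $\mu'=\mu/2$, $\delta'=2\delta$ and
$\tau=(12\kappa)^{-1/2}$. Run $\lceil3/\tau\rceil$ iterations and call the result
$v^+$. Since $(1+\tau)^{1/\tau}\ge2$, the gap over $B$ is at least halved. The
point $v+\frac\sigma4(\bar x-v)$ lies in $B$, so convexity gives
$H(v)-\min_BH\ge\frac\sigma4G(v)$. Consequently,
\[
 G(v^+)\le(1-\sigma/8)\,G(v).
\]
Initially $G(e_j)\le V+\Lambda r\le\Lambda$. Thus
$\lceil8\sigma^{-1}\log(1/\theta)\rceil$ such stages give~\eqref{eq:cellacc}, and
each stage costs $O(\sqrt\kappa)$ queries.

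\emph{Normwise similarity.}
Put $\beta=2\delta/\sigma$. By Lemma~\ref{lem:cell},
$|D_p(x,v)|\le\frac\beta2\norm{x-v}_\infty^2$ for $x,v\in C_j$. Let $v^+$ minimize
over $C_j$ the model
\[
 p(v)+\ip{\nabla p(v)}{x-v}+q(x)+\tfrac\beta2\norm{x-v}_\infty^2 .
\]
This step costs one query. The model lies between $H(x)$ and
$H(x)+\beta\norm{x-v}_\infty^2$. Comparing with $x=v+t(\bar x-v)$ gives
\[
 G(v^+)\le(1-t)G(v)+\beta t^2\qquad(0\le t\le1).
\]
Take $t=2/(k+2)$ at step $k=0,1,\dots$. By induction, the gap after $k\ge1$ steps
is at most $4\beta/(k+2)$. So $\lceil4\beta/(\theta\Lambda)\rceil$ steps suffice.
\end{proof}

\subsection{Drift of the pivot}\label{app:drift}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Let $\bar x$ minimize $H=H_{j,\Lambda}$ on $\X$, and put
$\bar\pi=\pi^\rho(\bar x-re_j)$ and $\pi=\pi^\rho(y-re_j)$. By~\eqref{eq:lse} and
$\rho\log n=r$,
\[
 \ip{\bar\pi}{\bar x}\ge\ip{\bar\pi}{\bar x-re_j}
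 \ge S_\rho(\bar x-re_j)-r\ge\bar x_j-2r .
\]
Hence~\eqref{eq:opt} with $x=x^\star$ gives
\begin{equation}\label{eq:exactdrift}
 F(\bar x)-F^\star\le\Lambda\bigl(\ip{\bar\pi}{x^\star}-x^\star_j+2r\bigr).
\end{equation}
We now pass from $\bar x$ to $y$. Since $\bar x\in C_j$ and $\theta\le r$,
\[
 F(y)\le H(y)\le F(\bar x)+\Lambda P_j(\bar x)+\theta\Lambda\le F(\bar x)+2\Lambda r .
\]
The optimality of $\bar x$, the convexity of $F$ and~\eqref{eq:lse2} give
\[
 \theta\Lambda\ge H(y)-H(\bar x)\ge D_H(y,\bar x)\ge\Lambda D_{P_j}(y,\bar x)
 =\Lambda\rho\KL(\bar\pi\Vert\pi).
\]
By Pinsker's inequality, $\norm{\bar\pi-\pi}_1\le\sqrt{2\theta/\rho}=r$. Therefore
$\ip{\bar\pi}{x^\star}\le\ip\pi{x^\star}+r=\E x^\star_{j'}+r$. Substituting the
two estimates into~\eqref{eq:exactdrift} proves the lemma.
\end{proof}

\subsection{Accuracy and query count}\label{app:puma}

\begin{proof}[Proof of Theorem~\ref{thm:puma}]
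Assumption~\ref{ass:norm} holds in both classes. On $\X$ we have
$\norm{\nabla^2\omega}\le1/\eta_*+1\le3n^2$, so $|D_p(x,0)|\le\frac32\delta n^2$.
The point $y^0$ minimizes $F(x)-D_p(x,0)$, and hence
$F(y^0)-F^\star\le3\delta n^2$. If $\varepsilon V\ge3\delta n^2$, this
proves~\eqref{eq:accuracy}.

Otherwise $12V<36\delta n^2/\varepsilon$. Since $\nabla^2F\succeq(\mu/d)I_d$,
\[
 V\ge\tfrac12F(0)+\tfrac12F(\one)-F(\tfrac12\one)\ge\mu/8 .
\]
The smallest $\Lambda\in\{\mu,2\mu,\dots\}$ with $\Lambda\ge6V$ therefore satisfies
$\Lambda\le12V$, and the outer loop reaches it. For this $\Lambda$, apply
Lemma~\ref{lem:drift} conditionally on $j_k$ and sum over $k$:
\[
 \E F(\hat x)-F^\star\le\frac1K\sum_{k=0}^{K-1}\E\bigl(F(y_k)-F^\star\bigr)
 \le\Lambda\Bigl(\frac{\E x^\star_{j_K}-x^\star_{j_0}}K+5r\Bigr)
 \le12V\Bigl(\frac\varepsilon{24}+\frac\varepsilon{24}\Bigr)=\varepsilon V .
\]

There are $O(\log(\kappa d/\varepsilon))$ values of $\Lambda$, and
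$K=O(1/\varepsilon)$ calls of \Cell{} for each. On $\Frel$, a call and the
evaluation of its output cost
$O(\sqrt\kappa\,\varepsilon^{-1}\log d\,\log(d/\varepsilon))$ queries, which gives
the first bound. On $\Fnorm$, the reciprocals of the values of $\Lambda$ sum to at
most $2/\mu$. The total is therefore
\[
 O\Bigl(K\Bigl(\frac\kappa{\sigma\theta}+\log\frac{\kappa d}\varepsilon\Bigr)\Bigr)
 =O(\kappa\,\varepsilon^{-5}\log^2d).\qedhere
\]
\end{proof}

\section{Proofs of the lower bounds}

\subsection{A maximum with variable smoothing widths}\label{app:softmax}

In this subsection $\nu\ge3$ is an arbitrary integer. For $b\in\R^T$,
$a\in(0,\infty)^T$ and $c\in\R$, define
\[
 \Psi(b,a,c):=c+\frac1\nu\sum_{t=1}^T\frac{(b_t-c)_+^\nu}{a_t^{\nu-1}},\qquad
 \Gamma(b,a):=\min_c\Psi(b,a,c).
\]

\begin{lemma}\label{lem:gamma}
The function $\Gamma$ is convex and $C^2$. The minimizing $c$ is unique, and the
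numbers $s_t:=(b_t-c)_+/a_t$ satisfy $\sum_ts_t^{\nu-1}=1$. Moreover:
\begin{enumerate}
\item[\rm(i)] $\max_t(b_t-a_t)\le c\le\Gamma(b,a)\le\max_tb_t$.
\item[\rm(ii)] $\partial\Gamma/\partial b_t=s_t^{\nu-1}$ and
$\partial\Gamma/\partial a_t=-\frac{\nu-1}\nu s_t^\nu$.
\item[\rm(iii)] For every $\dot c\in\R$, the second derivative of $\Gamma$ in a
direction $(\dot b,\dot a)$ is at most
\[
 (\nu-1)\sum_t\frac{s_t^{\nu-2}}{a_t}\,(\dot b_t-\dot c-s_t\dot a_t)^2 .
\]
\item[\rm(iv)] If $b_t<b_l-a_l$ for all $t>l$, then deleting the terms with $t>l$
does not change $\Gamma$ in a neighborhood of $(b,a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\phi(s)=s_+^\nu/\nu$, a convex $C^2$ function. The $t$th term of $\Psi$ is the
perspective $a_t\phi((b_t-c)/a_t)$. So $\Psi$ is jointly convex and $C^2$, and its
partial minimum $\Gamma$ is convex.

The derivative $\partial_c\Psi=1-\sum_t((b_t-c)_+/a_t)^{\nu-1}$ increases from
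$-\infty$ to $1$, and $\partial_c^2\Psi>0$ wherever $\partial_c\Psi<1$. It has a
unique zero, which is a $C^1$ function of $(b,a)$ by the implicit function
theorem. Thus $\nabla\Gamma$ equals $\nabla_{b,a}\Psi$ evaluated at this zero.
This gives (ii) and shows that $\Gamma$ is $C^2$.

The first inequality in (i) says that $s_t\le1$ for all $t$. The second holds
because $\Psi\ge c$. The third follows by evaluating $\Psi$ at $c=\max_tb_t$.

For (iii), we have
$\Gamma(b+\lambda\dot b,a+\lambda\dot a)\le\Psi(b+\lambda\dot b,a+\lambda\dot a,c+\lambda\dot c)$
for small $|\lambda|$, with equality at $\lambda=0$. The second derivatives at
$\lambda=0$ are therefore ordered in the same way. The second derivative of
$a\phi(u/a)$ in the direction $(\dot u,\dot a)$ is
$\phi''(u/a)(\dot u-\dot a\,u/a)^2/a$, which gives the stated expression.

For (iv), let $c'$ be the minimizer when only the first $l$ terms are kept. By
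(i), $c'\ge b_l-a_l>b_t$ for $t>l$. The deleted terms are nonnegative and vanish at
$c'$, so the two minima agree. The hypothesis consists of strict inequalities, so
it persists nearby.
\end{proof}

\subsection{Construction of the hard functions}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
Take $\nu=1+\lceil\log n\rceil$ and $m=S_{\eta_*}$. Define
\[
 u_i(x):=m(x)-x_i+\eta_*,\qquad
 a_t(x):=\tfrac12u_{i_t}(x),\qquad
 b_t(x):=x_{i_t}+a_t(x)-\frac tn,
\]
and $g_I(x):=\Gamma(b(x),a(x))$. Since $u_i\ge\eta_*$ on $\R^d$ for $i\in[n]$, this
is a $C^2$ function. By~\eqref{eq:lse} and $\eta_*\le n^{-2}$, we have
$m+\eta_*\le x_{\max}+1/n$. Hence $u_i\le2$ on $\X$, and
\begin{equation}\label{eq:ab}
 b_t-a_t=x_{i_t}-\frac tn,\qquad
 b_t\le\frac{x_{\max}+x_{i_t}}2-\frac{t-1/2}n .
\end{equation}

\emph{Values and locality.}
Part (a) follows from~\eqref{eq:ab} and Lemma~\ref{lem:gamma}(i). If
$x_{i_l}=x_{\max}$ and $t>l$, then $b_t\le x_{\max}-(l+\frac12)/n<b_l-a_l$. Part
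(b) now follows from Lemma~\ref{lem:gamma}(iv).

\emph{Convexity.}
Fix $x$ and a direction $h$, and let dots denote derivatives along $h$. Then
\[
 \dot a_t=\tfrac12(\dot m-h_{i_t}),\qquad
 \dot b_t=\tfrac12(\dot m+h_{i_t}),\qquad
 \ddot a_t=\ddot b_t=\tfrac12\ddot m\ge0 .
\]
The chain rule and Lemma~\ref{lem:gamma}(ii) give
\begin{equation}\label{eq:chain}
 h^\top\nabla^2g_I\,h=(\dot b,\dot a)^\top\nabla^2\Gamma\,(\dot b,\dot a)+\gamma\ddot m,
 \qquad
 \gamma:=\frac12\sum_t\Bigl(s_t^{\nu-1}-\frac{\nu-1}\nu s_t^\nu\Bigr).
\end{equation}
Since $0\le s_t\le1$ and $\sum_ts_t^{\nu-1}=1$, we have $0\le\gamma\le1/2$. Both
terms in~\eqref{eq:chain} are nonnegative, so $g_I$ is convex.

\emph{Reduction to one coordinate.}
Let $x\in\X$, and apply Lemma~\ref{lem:gamma}(iii) with $\dot c=\dot m$. Then
$\dot b_t-\dot c-s_t\dot a_t=\frac12(1+s_t)(h_{i_t}-\dot m)$. H\"older's inequality
gives $\sum_ts_t^{\nu-2}\le T^{1/(\nu-1)}\le e$. Hence
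\begin{equation}\label{eq:hess}
 h^\top\nabla^2g_I\,h\le2e(\nu-1)\max_{i\in[n]}\frac{(h_i-\dot m)^2}{u_i}+\frac12\ddot m .
\end{equation}
Fix $i\in[n]$ and an index $j\in[n]$ with $x_j=x_{\max}$. Since
$\eta_*\le u_i\le2$, some $\eta\in\mathcal E$ satisfies $\eta\le u_i\le2\eta$. Write
$\pi=\pi^\eta(x)$ and $\pi^*=\pi^{\eta_*}(x)$, so that $\dot m=\ip{\pi^*}h$. The
$j$th entry is the largest in both vectors, so $\pi_j,\pi_j^*\ge1/n$. Also
$x_j-x_i\le u_i\le2\eta$, so $\pi_i\ge e^{-2}\pi_j$. We split
\begin{equation}\label{eq:split}
 \frac{(h_i-\dot m)^2}{u_i}\le\frac{2(h_i-h_j)^2}\eta+\frac{2(h_j-\dot m)^2}{\eta_*}.
\end{equation}
The first term vanishes if $i=j$, so we estimate it only for $i\ne j$. Below we
use that $0\preceq\nabla^2S_{\eta'}\preceq L\nabla^2\omega$ for every
$\eta'\in\mathcal E$.

\emph{The matrix inequality.}
By Cauchy--Schwarz and $e^2+1<9$,
\[
 (h_i-h_j)^2\le\Bigl(\frac1{\pi_i}+\frac1{\pi_j}\Bigr)\Var_\pi(h)\le9n\Var_\pi(h),
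 \qquad (h_j-\dot m)^2\le n\Var_{\pi^*}(h).
\]
By~\eqref{eq:lse2}, the right side of~\eqref{eq:split} is at most
$20Ln\,h^\top\nabla^2\omega\,h$. Substitution into~\eqref{eq:hess} gives the
constant $(40e(\nu-1)n+\frac12)L\le110\,\nu Ln$.

\emph{The norm inequality.}
For a vector $\xi$ of independent random signs,
$\E\Var_\pi(\xi)=1-\sum_k\pi_k^2\ge1-\pi_j$. The same holds for $\pi^*$. Therefore
\[
 \norm{\nabla^2S_\eta(x)}\ge\frac{1-\pi_j}\eta,\qquad
 \norm{\nabla^2S_{\eta_*}(x)}\ge\frac{1-\pi_j^*}{\eta_*}.
\]
Let $\norm h_\infty\le1$. For $i\ne j$ we have $1-\pi_j\ge\pi_i\ge e^{-2}\pi_j$, so
$1-\pi_j\ge1/9$. The first term of~\eqref{eq:split} is thus at most
$8/\eta\le72\norm{\nabla^2S_\eta(x)}$. Since $|h_j-\dot m|\le2(1-\pi_j^*)$, the
second term is at most $8\norm{\nabla^2S_{\eta_*}(x)}$. Their sum is at most
$80L\norm{\nabla^2\omega(x)}$. Substitution into~\eqref{eq:hess} gives the constant
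$(160e(\nu-1)+\frac12)L\le440\,\nu L$.
\end{proof}

\subsection{The resisting oracle}\label{app:resist}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Let $\mu=1/12$, $\delta=\kappa\mu$, $f_1=\mu\omega$ and $T=\lfloor n/8\rfloor$. For
a list $I$, put
\[
 p_I(x):=g_I(x)-\frac1n\sum_{i=1}^nx_i,\qquad F_I:=f_1+p_I .
\]
By Lemma~\ref{lem:hard}(c) and the hypothesis on $\kappa$, this instance belongs to
the class under consideration.

Take a deterministic method with fewer than $T$ queries. We may assume that it
queries $x^1,\dots,x^{T-1}$ and outputs $x^T$. For $t=1,\dots,T$, choose
$i_t\in[n]$ with $x^t_{i_t}=x^t_{\max}$, and answer the $t$th query using
$F_{(i_1,\dots,i_t)}$. Let $I=(i_1,\dots,i_T)$. By Lemma~\ref{lem:hard}(b), $F_I$
agrees with $F_{(i_1,\dots,i_t)}$ near $x^t$. On the fixed instance $F_I$, the
method therefore receives the same answers and outputs $x^T$.

Let $z\in\X$ have entries $0$ at the indices in $I$ and $1$ elsewhere. By
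Lemma~\ref{lem:hard}(a),
\[
 p_I(x^T)\ge x^T_{\max}-\frac Tn-\frac1n\sum_{i=1}^nx_i^T\ge-\frac18,\qquad
 p_I(z)\le\frac12-\frac78=-\frac38 .
\]
The range of $f_1$ on $\X$ is $1/8$, so $F_I(x^T)-\min_\X F_I\ge1/8$. The same lemma
gives $-1-1/n\le p_I\le1$ on $\X$, and hence $V\le9/4$. The error is at least
$V/18>V/20$.
\end{proof}

\subsection{The randomized lower bound}\label{app:rand}

\begin{proof}[Proof of Proposition~\ref{prop:rand}]
Keep $\mu=1/12$ and $f_1=\mu\omega$. Choose disjoint sets
$B_1,\dots,B_T\subset[d]$ of size $k=\lfloor d/T\rfloor\ge d/(2T)$, and independent
random signs $\xi_1,\dots,\xi_d$. With $\alpha=1/(16T)$, put
\[
 \ell_t(x):=\frac1k\sum_{i\in B_t}\xi_i\bigl(x_i-\tfrac12\bigr),\qquad
 a_t:=\alpha,\qquad b_t(x):=\ell_t(x)+\alpha-4\alpha t .
\]
Let $p_l(x)$ be $\Gamma(b(x),a)$ formed from the first $l$ terms with $\nu=3$, and
let $F=f_1+p_T$. The function $p_T$ is convex. Lemma~\ref{lem:gamma}(iii) with
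$\dot c=0$ gives
\[
 h^\top\nabla^2p_T\,h\le\frac2\alpha\sum_t\ip{\nabla\ell_t}h^2
 \le\frac2{\alpha k}\norm h_2^2\le64T^2\,h^\top\nabla^2\omega\,h .
\]
Since $\kappa\ge768T^2$, the instance lies in $\Frel(\omega,\kappa)$. By
Lemma~\ref{lem:gamma}(i), $-3/4\le p_T\le1/2$ on $\X$, so $V\le11/8$. At
$z=(\one-\xi)/2$ every $\ell_t$ equals $-1/2$, so $p_T(z)\le-1/2-3\alpha$.

Take a randomized method with $T-1$ queries. Consider an auxiliary run in which the
$l$th query $x^l$ is answered using $f_1+p_l$, and let $x^T$ be the output. For
$t\ge l$, the point $x^l$ is independent of the signs in $B_t$. Hoeffding's
inequality gives
\[
 \mathbb P\bigl(|\ell_t(x^l)|>\alpha\bigr)\le2e^{-2k\alpha^2}\le\frac1{4T^2}.
\]
With probability at least $3/4$, therefore, $|\ell_t(x^l)|\le\alpha$ for all
$l\le t\le T$. On this event, for $t>l$,
\[
 b_t(x^l)\le-2\alpha-4\alpha l<b_l(x^l)-\alpha .
\]
By Lemma~\ref{lem:gamma}(iv), the auxiliary run then coincides with the run on $F$.
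Moreover, $p_T(x^T)\ge b_T(x^T)-\alpha\ge-\alpha-1/4$. Hence
$F(x^T)-F^\star\ge1/4-1/8\ge V/11$. The expected value of $(F(x^T)-F^\star)/V$ in
the run on $F$ is at least $3/44>1/20$. Some fixed choice of signs therefore
violates~\eqref{eq:accuracy} with $\varepsilon=1/20$.
\end{proof}

\section{Proofs of the corollaries}\label{app:cor}

We first recall two deterministic upper bounds, valid for every $\omega$. The
center of gravity method reaches relative accuracy $\varepsilon$ for any continuous
convex function on a convex body in $O(d\log(1/\varepsilon))$ queries
\cite[Theorem~2.1]{bubeck}.

On $\Frel(\omega,\kappa)$, the usual analysis of the Bregman gradient method
\cite{bbt,lfn} takes the following form. The function $R=\delta\omega-p$ satisfies
$0\preceq\nabla^2R\preceq2\kappa\nabla^2F$. Start at $x_0=\frac12\one$ and let
\[
 x_{k+1}=\argmin_{x\in\X}\{F(x)+D_R(x,x_k)\}
 =\argmin_{x\in\X}\{f_1(x)+\ip{\nabla p(x_k)}x+\delta D_\omega(x,x_k)\}.
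\]
Each step costs one query. The optimality of $x_{k+1}$ and
$D_F\ge D_R/(2\kappa)$ give
\[
 F(x_{k+1})-F^\star+\Bigl(1+\frac1{2\kappa}\Bigr)D_R(x^\star,x_{k+1})\le D_R(x^\star,x_k).
\]
Since $2x_0-x^\star\in\X$, convexity gives
\[
 D_F(x^\star,x_0)\le\ip{\nabla F(x_0)}{x_0-x^\star}\le F(2x_0-x^\star)-F(x_0)\le V .
\]
Thus $F(x_{k+1})-F^\star\le2\kappa V(1+1/(2\kappa))^{-k}$, and
$O(\kappa\log(2\kappa/\varepsilon))$ queries suffice.

\begin{proof}[Proof of Corollary~\ref{cor:worst}]
The two methods above give the upper bound. For the lower bound, take
$n=\min\{d,\lfloor c\kappa/\log^2\kappa\rfloor\}$. If the absolute constant $c$ is
small enough and $\kappa,d$ are large enough, then $n\ge8$ and
$1320\,\nu Ln\le\kappa$. Apply Theorem~\ref{thm:det}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:quad}]
Use the same $n$. The deterministic bounds were just proved, and the randomized
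upper bound is Theorem~\ref{thm:puma} with $\varepsilon=1/20$. For large $\kappa$
and any $d\ge\kappa^2$, Proposition~\ref{prop:rand} applies with
$T=\lfloor\sqrt{\kappa/768}\rfloor$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
Theorem~\ref{thm:det} gives $\Ndet\ge\lfloor d/8\rfloor$, and the center of gravity
method gives $\Ndet=O(d)$. Theorem~\ref{thm:puma} gives
$\Nrand=O(\kappa\log^2d)=O(\log^4d)$.
\end{proof}

\end{document}
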